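\documentclass[conference,twocolumn,10pt]{IEEEtran}
\usepackage{cite,amssymb,amsmath,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\def\Pr{{\mathrm{Pr}}}

\begin{document}

\title{Error Probability Near the Landauer Limit in\\ Molecular Communication with Finite Reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sending one of $M$ messages by emptying two finite reservoirs of ideal solution, prepared with free energy $G$. Let the surplus $\Delta=G/kT-\log M$ tend to infinity while remaining below a small fixed fraction of $G/kT$. Suppose the reservoir sizes have a fixed ratio, and the mole fractions are nonzero, unequal, in a fixed ratio and bounded away from one. We show that the best code then has error probability $(\frac12+o(1))e^{-\Delta}$, at any dilution. Suppose instead that one reservoir is pure solvent and the other holds a fraction $1/Q$ of the molecules, with $Q$ a prime power. For very dilute solutions and $M=(Q^m-1)/(Q-1)$, the optimal constant is then $1/(Q+1)$, which improves on the random coding bound.
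\end{abstract}

\section{Introduction}

A molecular transmitter spends free energy to hold its molecules away from equilibrium. Eckford, Kuznets-Speck, Hinczewski and Thomas \cite{EKHT} measured this cost in a minimal model, where each symbol is one molecule drawn from one of two reservoirs. They obtained $kT$ joules per nat of mutual information, the value in Landauer's principle \cite{Landauer}. Later work computed bit error rates of particular schemes built on such reservoirs \cite{Jing24,Jing25}.

The analysis in \cite{EKHT} pays for every stored molecule, but treats the concentrations as unaffected by the draws. Here we let the reservoirs run dry, and ask: {\em how much reliability is bought by each $kT$ spent beyond the Landauer limit?}

Emptying the reservoirs fixes the joint type of input and output. With a surplus of $kT\Delta$, random coding gives error probability at most $\frac12e^{-\Delta}$ (cf. \cite{PPV}). The difficulty is the converse, since sphere packing gives nothing once $\Delta\ge0$. For memoryless channels, converses of that kind determine the best code size to within a few nats \cite{Moulin}. For symmetric ones above the critical rate, they determine the best error probability to within a constant factor \cite{AW}. Our problem is closer to the regime below the critical rate. There, the exponent of the binary symmetric channel was found on an interval in \cite{BM,Burnashev}, without the subexponential factor. We know of no published converse for the present channel that matches even the exponent.

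Our main result (Theorem 1) is that $\frac12e^{-\Delta}$ is asymptotically exact, constant included, when both reservoirs contain solute (Assumption 1) and $\Delta$ is large but at most a small fraction of $G/kT$. Theorem 2 treats a reservoir of pure solvent in the same range of $\Delta$. For certain reservoir and code sizes, at high dilution, it shows that codes from projective geometry achieve a smaller constant, and that this constant is optimal.

\section{Physical Model and Concepts}

\subsection{Free energy of finite reservoirs}

A container holds $n$ molecules, of which $w\ge1$ are solute. It is divided into a high reservoir with $n_H$ molecules, exactly $s$ of them solute, and a low reservoir with $n_L=n-n_H$ molecules. The mole fractions are $c_H=s/n_H$, $c_L=(w-s)/n_L$ and $c=w/n$. Put $m_L=n_L/n$.

In an ideal solution all $\binom nw$ arrangements have equal energy. The free energy needed to create the reservoirs from the mixed state is therefore
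\begin{equation}\label{eq:G}
G=-kT\log\pi,\qquad
\pi=\binom{n_H}{s}\binom{n_L}{w-s}\Big/\binom nw ,
\end{equation}
where logarithms are natural. By Stirling's formula, with $\mathscr H$ the binary entropy, $G/kT$ equals
\[
n\big(\mathscr H(c)-m_L\mathscr H(c_L)-(1-m_L)\mathscr H(c_H)\big)+O(\log n).
\]
For small mole fractions, the leading term reduces to the free energy found in \cite{EKHT}.

\subsection{Surplus over the Landauer energy}

At $kT$ per nat, a choice among $M$ messages costs $kT\log M$. We define the {\em surplus} $\Delta$ and its Boltzmann factor $\lambda$ by
\begin{equation}
\Delta=\frac{G}{kT}-\log M,\qquad \lambda=e^{-\Delta}=M\pi .
\end{equation}

\section{Communication model}

\subsection{Channel with depletion}

The system operates as follows.
\begin{itemize}
\item {\em Transmitter:} Each of $M$ equally likely messages has a codeword $x\subset\{1,\dots,n\}$ of size $n_H$. At time $i$, one molecule is drawn at random, without replacement, from the high reservoir if $i\in x$ and from the low reservoir otherwise. There is no feedback.
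\item {\em Receiver:} The receiver observes the set $y$ of times at which the molecule was solute, and guesses the message.
\end{itemize}
Say that $x$ {\em fits} a $w$-set $y$ if $|x\cap y|=s$. The output is uniform on the sets that $x$ fits. Codewords of different messages are counted as distinct even if they are equal as sets.

We work under one of two assumptions.
\begin{ass}[two solutions]
For a fixed $\sigma>0$, both $m_L$ and $c_L/c_H$ lie in $[\sigma,1-\sigma]$, and $c_H\le1-\sigma$.
\end{ass}
\begin{ass}[pure solvent]
For a fixed integer $Q\ge2$, we have $c_L=0$, $n_H=n/Q$ and $c_H\le1/(2Q+2)$.
\end{ass}
Neither assumption limits how dilute the solutions may be.

\subsection{Error probability}

From now on, $Y$ is a uniformly random $w$-set and $N$ is the number of codewords that fit it, so $\E N=\lambda$. An optimal receiver names any fitting codeword, and succeeds with probability $\Pr(N\ge1)/\lambda$. Hence the error probability $\varepsilon$ of a code satisfies
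\begin{equation}\label{eq:eps}
\lambda\varepsilon=\E(N-1)^+ .
\end{equation}
Let $\varepsilon^*$ be the minimum of $\varepsilon$ over codes of size $M$. Since $(N-1)^+\le\binom N2$, independent uniform codewords give
\begin{equation}\label{eq:RC}
\varepsilon^*\le\tfrac12e^{-\Delta}.
\end{equation}

\section{Energy per reliable message}

To bound (\ref{eq:eps}) from below, we hide some solute molecules, just enough to leave a short list of plausible codewords. We count collisions within this list by positive definiteness, and show that they seldom coincide.

Passing to a local list goes back to Elias and Bassalygo \cite{Bassalygo}, and the positivity is Delsarte's \cite{Delsarte}. It is combined with a reverse union bound in \cite{BM,Burnashev}, and gives a sharp constant for a pair energy in \cite{CdC}. Here we first prune the list according to conditional error probability, which lets us keep the constant when passing from pairs to errors.

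\subsection{Hiding solute molecules}

Let $a=s/w$ and $g=(n_H-s)/(n-w)$ be the fractions of the solute and of the solvent that lie in the high reservoir. Let $D=D(a\|g)$ be their binary divergence. Put $r=1$ under Assumption 1 and $r=Q$ under Assumption 2.

The letters $C$ and $\gamma$ denote positive constants that depend only on $\sigma$ or $Q$ and may change between occurrences. The same holds for constants in $O(\cdot)$. Each of $g$, $1-g$, $a-g$ and $1-c$ is at least $\gamma$. Under Assumption 1 also $1-a\ge\gamma$, while under Assumption 2 we have $a=1$.

We choose positive numbers $\kappa,\eta,\zeta,\delta$ in this order, each sufficiently small in terms of the constants and the earlier choices. We suppose that $\Delta\le\delta G/kT$ and that $\Delta$ is large in terms of all of them. Set
\begin{equation}
t=\left\lceil\frac{\Delta}{(1-\kappa)D}\right\rceil,\qquad q=e^{-tD},
\end{equation}
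so that $q^{1-\kappa}\le\lambda\le Cq^{1-\kappa}$. The falling factorial satisfies $(u)_j\ge(u/e)^j$ for $j\le u$, so (\ref{eq:G}) gives $G/kT\le Cw$. We may therefore assume $t\le\zeta^2w/3$.

Let $A$ be a uniform $t$-subset of $Y$, and let $Z=Y\setminus A$. Given $Z$, the set $A$ is a uniform $t$-subset of the complement $\Omega$ of $Z$. A codeword $x$ fits exactly when $|x\cap A|$ equals its {\em demand} $j_x=s-|x\cap Z|$. Conditionally on $Z$, define
\begin{gather*}
p_x=\Pr(x\text{ fits}),\qquad p_{xx'}=\Pr(x,x'\text{ both fit}),\\
e_x=\E\big[\one\{x\text{ fits}\}(1-1/N)\big].
\end{gather*}
Averaging over $Z$ gives $\E\sum_xp_x=\lambda$ and $\E\sum_xe_x=\lambda\varepsilon$.

Call $x$ {\em listed} if $j_x\le t$ and $|j_x-at|\le\zeta t$. Under Assumption 2 this means $j_x=t$. Call $x$ {\em safe} if it is listed and
\begin{equation}\label{eq:safe}
e_x\le q^{1-2\kappa}p_x .
\end{equation}
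For listed $x,x'$, let $\rho=\rho(x,x')$ be the correlation coefficient of their indicators at a uniform point of $\Omega$. Call the pair {\em weak} if $|\rho|\le3\sqrt\kappa$. We write $u^\pm=\max(\pm u,0)$.

In the appendix, we show that
\begin{equation}\label{eq:p}
p_x=q^{1+O(\zeta)}\quad\text{for listed }x,
\end{equation}
and we prove the following three lemmas.

\begin{lemma}\label{lem:safe}
For every $Z$:

(a) Distinct safe codewords with equal demands have $\rho\le4\kappa$.

(b) If $x$ is safe and $W$ is a set of safe codewords, each forming a weak pair with $x$, then
\[
e_x\ge\frac1{r+1}\sum_{x'\in W}p_{xx'}-|W|^{r+2}q^{2+\gamma}.
\]

(c) At most $q^{-4\kappa}$ codewords are safe.
\end{lemma}

\begin{lemma}\label{lem:neg}
Call $Z$ {\em good} if every listed pair has $\rho\ge-\eta$. Then $Z$ is good with probability at least $1-4e^{-t}$.
\end{lemma}

\begin{lemma}\label{lem:harm}
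For every $Z$, there are positive semidefinite kernels $\Gamma_0,\dots,\Gamma_t$ on the listed codewords with $\sum_d\Gamma_d(x,x')=p_{xx'}$ and $\Gamma_0(x,x')=p_xp_{x'}$. For $1\le d\le t$,
\begin{equation}\label{eq:abs}
|\Gamma_d(x,x')|\le p_xp_{x'}\big(Ct(|\rho|+\eta)/d\big)^d ,
\end{equation}
and for $1\le d\le\gamma t$,
\begin{equation}\label{eq:sign}
\Gamma_d(x,x')\ge-p_xp_{x'}\big(Ct(\rho^-+\eta)/d\big)^d .
\end{equation}
\end{lemma}

\subsection{Cost of reliability with two solutions}

We can now show that (\ref{eq:RC}) is asymptotically exact.

\begin{theorem}
Under Assumption 1, there are $\delta,K>0$, depending only on $\sigma$, such that whenever $0\le\Delta\le\delta G/kT$,
\[
\tfrac12e^{-\Delta}\big(1-Ke^{-\delta\Delta}\big)\le\varepsilon^*\le\tfrac12e^{-\Delta}.
\]
\end{theorem}
\begin{IEEEproof}
The upper bound is (\ref{eq:RC}). We show, under either assumption, that every code has
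\begin{equation}\label{eq:main}
\varepsilon\ge\frac{\lambda}{r+1}\big(1-K\lambda^\delta\big).
\end{equation}
By enlarging $K$, we may take $\Delta$ large. We may also assume $\varepsilon\le\lambda$.

First we show that the safe codewords carry almost all the probability. Let $\Lambda=\sum_{x\text{ safe}}p_x$. Given that $x$ fits, $j_x=|x\cap A|$ is hypergeometric with mean $at$. By Hoeffding's inequality \cite{Hoeffding}, unlisted codewords contribute at most $2\lambda e^{-2\zeta^2t}$ to $\E\sum_xp_x$. By (\ref{eq:safe}), listed codewords that are not safe contribute at most $\lambda^2/q^{1-2\kappa}\le C\lambda q^\kappa$. By Lemma \ref{lem:safe}(c), $\Lambda\le q^{1-5\kappa}$. So, by Lemma \ref{lem:neg}, the $Z$ that are not good contribute at most $4e^{-t}q^{1-5\kappa}\le\lambda q^\kappa$ to $\E\Lambda$. Thus
\begin{equation}\label{eq:mass}
\E\big[\Lambda\one\{Z\text{ good}\}\big]\ge\lambda\big(1-Cq^\kappa-2e^{-2\zeta^2t}\big).
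\end{equation}

Now fix a good $Z$. Let $d_0=\lceil\sqrt\eta\,t\rceil$ and $\Gamma=\sum_{d\le d_0}\Gamma_d$. For a weak pair and $d>d_0$, we have $\Gamma_d\ge-2^{-d}p_xp_{x'}$. This follows from (\ref{eq:sign}) if $d\le\gamma t$, since $\rho^-\le\eta$, and from (\ref{eq:abs}) otherwise. Hence, for weak pairs,
\begin{equation}\label{eq:weak}
p_{xx'}\ge\Gamma(x,x')-2^{-d_0}p_xp_{x'} .
\end{equation}
For every listed pair, (\ref{eq:abs}) and the choice of $\eta$ give
\begin{equation}\label{eq:any}
\frac{|\Gamma(x,x')|}{p_xp_{x'}}\le1+d_0(Ct/d_0)^{d_0}\le q^{-\kappa/4}.
\end{equation}

Few safe pairs fail to be weak. Suppose $J$ safe codewords of one demand each have correlation above $3\sqrt\kappa$ with $x$. Regard centered, normalized indicators as unit vectors. The sum of these $J$ vectors has squared length at least $9\kappa J^2$. By Lemma \ref{lem:safe}(a), it has squared length at most $J+4\kappa J^2$. So $J\le1/\kappa$. As $Z$ is good, each safe $x$ has at most $(t+1)/\kappa$ safe partners, itself included, with which it is not weak.

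By positive semidefiniteness, the sum of $\Gamma$ over all ordered safe pairs is at least $\Lambda^2$. Remove the pairs that are not weak using (\ref{eq:p}) and (\ref{eq:any}), and then apply (\ref{eq:weak}). This gives
\[
\sum_{\text{weak safe pairs}}p_{xx'}\ge(1-2^{-d_0})\Lambda^2-\Lambda q^{1-\kappa/2}.
\]
By Lemma \ref{lem:safe}(b) and (c), and since $4\kappa(r+3)\le\gamma$,
\[
\sum_xe_x\ge\frac{(1-2^{-d_0})\Lambda^2-\Lambda q^{1-\kappa/2}}{r+1}-q^2 .
\]
Finally, take expectations on the event that $Z$ is good. Apply Jensen's inequality and (\ref{eq:mass}) to the term $\Lambda^2$. For the other terms, use $q^{1-\kappa/2}\E\Lambda\le\lambda^2q^{\kappa/2}$ and $q^2\le\lambda^2q^{2\kappa}$. We obtain
\[
\lambda\varepsilon\ge\frac{\lambda^2}{r+1}\big(1-2^{-d_0}-Cq^{\kappa/2}-4e^{-2\zeta^2t}\big).
\]
Since $t\ge\Delta/D$, this implies (\ref{eq:main}) for small $\delta$.
\end{IEEEproof}

Thus, as $\Delta\to\infty$ within the range of the theorem,
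\begin{equation}\label{eq:law}
G=kT\log M+kT\log\frac1{2\varepsilon^*}+o(kT).
\end{equation}
That is, {\em each additional $kT$ divides the optimal error probability by $e$}.

\subsection{Cost of reliability with pure solvent}

When $c_L=0$, a code can make its collisions coincide, so that fewer outputs are ambiguous. Linear codes gain in a similar way on nonbinary erasure channels \cite{LPC}. The next result gives the largest possible gain.

\begin{theorem}
Under Assumption 2, there are $\delta,K>0$, depending only on $Q$, such that whenever $0\le\Delta\le\delta G/kT$,
\[
\varepsilon^*\ge\frac{e^{-\Delta}}{Q+1}\big(1-Ke^{-\delta\Delta}\big).
\]
If $Q$ is a prime power and $M=(Q^m-1)/(Q-1)$ for an integer $m\ge2$, then also
\[
\varepsilon^*\le\frac{e^{-\Delta}}{Q+1}\Big(1+\frac{Kw}{\sqrt n}\Big).
\]
For such $Q$ and $M$, the bounds agree asymptotically when $\Delta\to\infty$ in this range and $w=o(\sqrt n)$.
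\end{theorem}
\begin{IEEEproof}
The lower bound is (\ref{eq:main}). For the upper bound, (\ref{eq:RC}) lets us assume $w\le\sqrt n$. Then $\pi\ge Q^{-w}(1-w/n_H)^w\ge\gamma Q^{-w}$.

Index the messages by the points $f$ of the projective space of $\mathbb F_Q^m$. Choose independent uniform $v_1,\dots,v_n\in\mathbb F_Q^m$, and let $h_f=\{i:f\cdot v_i=0\}$. Form $x_f$ from $h_f$ by adding or deleting uniformly random positions until its size is $n_H$, independently for each $f$. Each $x_f$ is uniform, and the pairs $(h_f,x_f)$ are pairwise independent.

Fix $Y$ and $f\ne f'$. Both $x_f$ and $x_{f'}$ fit, that is, contain $Y$, with probability $\pi^2$. Each of the $Q+1$ points $f''$ on the line through $f,f'$ has $h_{f''}\supset h_f\cap h_{f'}$. So if $x_f$ and $x_{f'}$ fit but $N<Q+1$, one of two events has occurred.

The first is that both fit and $Y$ contains a position added to $h_f$ or $h_{f'}$. Given $x_f$, each of its positions was added with probability at most $\sqrt n/n_H$, by symmetry. So this event has probability at most $C\pi^2w/\sqrt n$.

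The second is that $Y\subset h_f\cap h_{f'}$ and a position of $Y$ was deleted from some $h_{f''}$ on the line. The inclusion has probability $Q^{-2w}\le C\pi^2$. Given it, $|h_{f''}|-w$ is binomial with parameters $n-w$ and $1/Q$. Each position of $Y$ is then deleted with probability at most $(w+\sqrt n)/n_H$. So this event also has probability at most $C\pi^2w/\sqrt n$.

Now $(N-1)^+$ is the sum of $1/N$ over ordered pairs of distinct fitting codewords. Its mean is therefore at most $M^2\pi^2\big(1/(Q+1)+Cw/\sqrt n\big)$, and (\ref{eq:eps}) completes the proof.
\end{IEEEproof}

\section{Discussion and Conclusion}

Near the Landauer limit, and for small error probability, (\ref{eq:law}) gives the energy of a message to within $o(kT)$. Where the bounds of Theorem 2 agree, pure solvent saves $kT\log\frac{Q+1}2$. Any fixed ratio $c_L/c_H\in(0,1)$ removes this saving in the limit.

The Landauer energy itself is not enough for reliable communication. Deleting the worst message shows that $\varepsilon^*$ is nondecreasing in $M$. Applying (\ref{eq:main}) at a large bounded surplus then shows that $\varepsilon^*$ stays bounded away from zero when $\Delta$ is bounded and $G/kT\to\infty$.

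Some upper limit on $\Delta$ is necessary: if $n_L=n_H$, two complementary codewords are never confused. Our $\delta$ is small, and we have not found the best range. We also have not determined $\varepsilon^*$ at a fixed surplus, or the optimal constant for pure solvent with other reservoir and code sizes. As in \cite{EKHT}, molecules are assumed to arrive in order and to be identified correctly.

\appendix

\subsection{Sampling estimates}

Fix $Z$. Densities and means $\langle\cdot\rangle$ are taken over $\Omega$. A listed codeword has density $(n_H-s+j_x)/|\Omega|=g+O(t/n)$, which depends only on its demand.

Suppose $\Omega$ is split into at most four cells, of densities $\mu_i\ge\gamma$. By Stirling's formula, $A$ has prescribed cell counts $t\nu_i$ with probability
\begin{equation}\label{eq:types}
\exp\big(-tD(\nu\|\mu)+O(\log t+t^2/n)\big).
\end{equation}
The error term is at most $\zeta t$, and (\ref{eq:p}) follows. For $F\ge0$, Maclaurin's inequality gives
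\begin{equation}\label{eq:mac}
\E\prod_{i\in A}F(i)\le\langle F\rangle^t .
\end{equation}

Let $\ell_x$ equal $a/g$ on $x$ and $(1-a)/(1-g)$ elsewhere. If a listed $x$ fits, then
\begin{equation}\label{eq:tilt}
\prod_{i\in A}\ell_x(i)\ge q^{-1+C\zeta}.
\end{equation}
For listed $x,x'$ there is a $\theta\in[\gamma,C]$ with
\begin{equation}\label{eq:corr}
\langle\ell_x\rangle=1+O(t/n),\quad
\langle\ell_x\ell_{x'}\rangle=1+\theta\rho+O(t/n).
\end{equation}

\subsection{Proof of Lemma \ref{lem:safe}}

For safe $x$ and $x'\ne x$, (\ref{eq:safe}) and (\ref{eq:p}) give
\begin{equation}\label{eq:up}
p_{xx'}\le2e_x\le q^{2-3\kappa}.
\end{equation}

(a) In view of (\ref{eq:up}), it suffices to show that listed $x,x'$ with a common demand $j$ and with $\rho\ge-\zeta$ satisfy
\begin{equation}\label{eq:low}
p_{xx'}\ge q^{2-\min(\rho,1/2)+C\zeta}.
\end{equation}
Define $\rho_0<1$ by $2\rho_0-1=e^{-D/2}$. If $\rho>\rho_0$, then $x\triangle x'$ occupies at most a fraction $1-\rho_0$ of each of $x\cap\Omega$ and $\Omega\setminus x$. Given that $x$ fits, $A$ avoids $x\triangle x'$ with probability at least $(2\rho_0-1)^t=q^{1/2}$, and in that case $x'$ fits too.

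Now let $\rho\le\rho_0$. Write $\mu_{u,\rho}$ for the law of two bits with means $u$ and correlation $\rho$. For $\rho\ge0$, it is a mixture of equal bits, with weight $\rho$, and independent bits. The four cells cut out by $x,x'$ have densities $\mu_{\hat g,\rho}$, all at least $\gamma$, where $\hat g$ is the common density. Apply (\ref{eq:types}) to the counts $t\mu_{j/t,\rho^+}$, rounded so that both marginals remain $j$. Rounding changes the divergence by $O(\log t/t)$. By joint convexity,
\[
D(\mu_{j/t,\rho^+}\|\mu_{\hat g,\rho})\le(2-\rho^+)D+C\zeta ,
\]
which proves (\ref{eq:low}).

(b) If $x$ and exactly $J$ members of $W$ fit, then
\[
1-\frac1N\ge\frac J{J+1}\ge\frac J{r+1}-|W|\one\{J>r\}.
\]
So it suffices to show that $x$ and any $r+1$ given members of $W$ all fit with probability $P\le q^{2+\gamma}$.

First consider Assumption 1. Call the two members $x',x''$, and let $h$ be the density of $x'\triangle x''$. By (\ref{eq:corr}), the function
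\[
\ell_x\sqrt{\ell_{x'}\ell_{x''}}
=\tfrac12\ell_x\big(\ell_{x'}+\ell_{x''}-(\sqrt{\ell_{x'}}-\sqrt{\ell_{x''}})^2\big)
\]
has mean at most $1+C\sqrt\kappa-\gamma h$. So (\ref{eq:mac}), (\ref{eq:tilt}) and Markov's inequality give
\begin{equation}\label{eq:far}
P\le q^{2+\gamma h-C\sqrt\kappa}.
\end{equation}

For small $h$ we need a second bound. By (\ref{eq:tilt}),
\[
P\le q^{1-C\zeta}\,\E\Big[\one\{x',x''\text{ fit}\}\prod_{i\in A}\ell_x(i)\Big].
\]
Condition on the counts of $A$ in the four cells cut out by $x',x''$, and apply (\ref{eq:mac}) within each cell. The mean of $\ell_x$ is $1+O(\sqrt\kappa)$ both on $x'$ and off it. It is thus at most $1+C(\sqrt\kappa+h)$ on each cell where $x',x''$ agree. Elsewhere we use $\ell_x\le a/g$. With $H=|A\cap(x'\triangle x'')|$, the Cauchy--Schwarz inequality gives
\[
P\le q^{1-C(\sqrt\kappa+h)}\Big(p_{x'x''}\,\E\big[\one\{x'\text{ fits}\}(a/g)^{2H}\big]\Big)^{1/2}.
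\]
By (\ref{eq:mac}) and (\ref{eq:tilt}), the last expectation is at most $q^{1-C(\zeta+h)}$. Together with (\ref{eq:up}), this yields
\begin{equation}\label{eq:near}
P\le q^{5/2-C(\sqrt\kappa+h)}.
\end{equation}
Use (\ref{eq:near}) when its term $Ch$ is at most $1/4$, and (\ref{eq:far}) otherwise. For small $\kappa$, both give $P\le q^{2+\gamma}$.

Now consider Assumption 2, where $q=g^t$. The $Q+2$ codewords have a common demand and a common density $\hat g$. By (a), any two intersect in density at most $g^2+C\kappa$. Let $u\le g^2+C\kappa$ be the density of the intersection of all of them. Bonferroni's inequality, applied outside this intersection, gives
\[
1-u\ge(Q+2)(\hat g-u)-\tbinom{Q+2}2(g^2+C\kappa-u).
\]
At $u=g^2$, $\hat g=g$ and $\kappa=0$, this would say $(Q+1)g\le1$. However, $g\ge(1-c_H)/Q$ implies $(Q+1)g\ge1+1/(2Q)$. Hence $u\le g^2-\gamma$ for small $\kappa$, and $P\le u^t\le q^{2+\gamma}$.

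(c) Suppose $J=\lceil q^{-3\kappa}\rceil$ safe codewords share a demand. Their correlation matrix is positive semidefinite, so the row of some $x$ has a nonnegative sum. At least $\zeta J/2-1$ of the others then have $\rho\ge-\zeta$ with $x$. These pairs are weak by (a). By (b) and (\ref{eq:low}),
\[
e_x\ge\gamma\zeta q^{2-3\kappa+C\zeta}-J^{r+2}q^{2+\gamma}\ge q^{2-5\kappa/2}.
\]
This contradicts (\ref{eq:safe}) and (\ref{eq:p}). There are at most $t+1$ demands, and (c) follows.

\subsection{Proof of Lemma \ref{lem:neg}}

We hide many more molecules. Extra noise plays a similar role in Ozarow's converse for multiple descriptions \cite{Ozarow}.

Let $t'=\lceil t/\zeta\rceil$ and $\tau=t+t'\le\zeta w$. Remove a uniform $t'$-subset $B$ from $Z$, leaving $Z'$. Define listing at $Z'$ with $\tau$ in place of $t$. As in (\ref{eq:p}), a codeword listed at $Z'$ fits with conditional probability at least $e^{-\tau(D+C\zeta)}$. These probabilities have expected sum at most $\lambda\le1$. By Markov's inequality, except with probability $e^{-t}$, at most $U=e^{t'(D+C\zeta)}$ codewords are listed at $Z'$.

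Suppose $Z$ is not good, and choose a listed pair $x,x'$ with $\rho<-\eta$. Each occupies a fraction of $Z$ within $\zeta/2$ of $a$. By Hoeffding's inequality, with conditional probability at least $1/2$, both $|x\cap B|$ and $|x'\cap B|$ are within $\zeta t'$ of $at'$. (Under Assumption 2, both equal $t'$.) In that case the pair is listed at $Z'$, its correlation on the complement of $Z'$ is below $-\eta/2$, and
\begin{equation}\label{eq:B}
\prod_{i\in B}\ell_x(i)\ell_{x'}(i)\ge e^{t'(2D-C\zeta)}.
\end{equation}

Given $Z'$, however, $B$ is a uniform $t'$-subset of the complement of $Z'$. By (\ref{eq:mac}) and (\ref{eq:corr}), a fixed listed pair with such a correlation satisfies (\ref{eq:B}) with probability at most $e^{-t'(2D+\gamma\eta-C\zeta)}$. Therefore
\[
\tfrac12\Pr(Z\text{ not good})\le e^{-t}+U^2e^{-t'(2D+\gamma\eta-C\zeta)}\le2e^{-t}.
\]

\subsection{Proof of Lemma \ref{lem:harm}}

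Let $n'=|\Omega|$, so $n'\ge\gamma n\ge4t$. For a sequence $\omega=(i_1,i_1',\dots,i_d,i_d')$ of distinct points of $\Omega$, and a set $X$, put
\[
\chi_\omega(X)=\prod_{l=1}^d\big(\one_X(i_l)-\one_X(i_l')\big).
\]
We use the following standard decomposition \cite{Delsarte,Filmus}. The real functions on $t$-subsets of $\Omega$, with inner product $\E[f(A)f'(A)]$, form an orthogonal sum $V_0\oplus\dots\oplus V_t$. The space $V_d$ is spanned by the $\chi_\omega$ with $d$ pairs, is irreducible under permutations of $\Omega$, and has dimension at most $\binom{n'}d$.

Let $f_x(A)=\one\{|x\cap A|=j_x\}$. Define $\Gamma_d(x,x')$ as the inner product of the projections of $f_x$ and $f_{x'}$ on $V_d$. Only (\ref{eq:abs}) and (\ref{eq:sign}) need proof.

For uniform $\omega$, consider the map $f\mapsto\E_\omega\big[\E(f\chi_\omega)\chi_\omega\big]$. It is symmetric, commutes with permutations, and vanishes on $V_d^\perp$. By Schur's lemma it is a multiple of the projection on $V_d$. Its trace is
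\[
z_d=2^d(t)_d(n'-t)_d/(n')_{2d}\ge\big(t/(en')\big)^d .
\]
Since $f_x$ is invariant under permutations that preserve $x$, we have $\E(f_x\chi_\omega)=p_x\beta_x\chi_\omega(x)$. Here $\beta_x=\E[\chi_{\omega_0}(A)\mid x\text{ fits}]$, for any $\omega_0$ with all $i_l\in x$ and all $i_l'\notin x$. Thus
\begin{equation}\label{eq:formula}
\Gamma_d(x,x')=p_xp_{x'}\frac{\dim V_d}{z_d}\beta_x\beta_{x'}R_d ,
\end{equation}
where $R_d=\E_\omega[\chi_\omega(x)\chi_\omega(x')]$.

The value $\chi_{\omega_0}(A)$ vanishes unless $A$ meets all $d$ pairs, so $|\beta_x|\le(Ct/n)^d$. It follows that
\begin{equation}\label{eq:coef}
\frac{\dim V_d}{z_d}|\beta_x\beta_{x'}|\le(Ct/d)^d .
\end{equation}
It remains to estimate $R_d$, and to show that $\beta_x\ge0$ for $d\le\gamma t$.

Both steps use one recurrence. Let $v\in\{0,\pm1\}^L$ have sum $S$ and $L'\le L_0$ nonzero entries. Let $b_i$ be the sum of $v_{l_1}\cdots v_{l_i}$ over sequences of $i$ distinct indices. Then $b_0=1$, $b_1=S$ and
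\[
b_{i+1}=Sb_i-i(L'-i+1)b_{i-1}.
\]
Put $u=\sqrt{dL_0}$. For $i<d$, the factor $i(L'-i+1)$ lies in $[0,u^2]$ unless $b_{i-1}=0$. Induction gives $|b_d|\le(|S|+u)^d$. If $S\ge2u$, induction also gives $b_{i+1}\ge(S/2)b_i$ for $i<d$, so $b_d\ge(S/2)^d$. In all cases, therefore, $b_d\ge-(S^-+3u)^d$.

To estimate $R_d$, order $\Omega$ at random and take $L=L_0=\lfloor n'/2\rfloor$ consecutive pairs. Let $v_l=\chi_{\omega_l}(x)\chi_{\omega_l}(x')$, where $\omega_l$ is the $l$th pair. Then $R_d=\E b_d/(L)_d$. The mean $\E S$ has the sign of $\rho$ and size at most $Cn|\rho|$. A transposition changes $S$ by at most $4$. The bounded difference inequality for permutations \cite{McDiarmid} thus gives $\Pr(|S-\E S|\ge z)\le2e^{-\gamma z^2/n}$. Hence $(\E|S-\E S|^d)^{1/d}\le C\sqrt{dn}$. Since $\sqrt{d/n}\le\eta$, Minkowski's inequality yields
\begin{equation}\label{eq:R}
|R_d|\le\big(C(|\rho|+\eta)\big)^d,\quad R_d\ge-\big(C(\rho^-+\eta)\big)^d .
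\end{equation}

For the sign of $\beta_x$, condition on $x$ fitting. Fix $L=\min(|x\cap\Omega|,|\Omega\setminus x|)$ disjoint pairs in $\Omega$ with $i_l\in x$ and $i_l'\notin x$. Let $v_l=\one_A(i_l)-\one_A(i_l')$ and $L_0=t$. Then $\beta_x=\E b_d/(L)_d$, and
\[
\E S=L\Big(\frac{j_x}{|x\cap\Omega|}-\frac{t-j_x}{|\Omega\setminus x|}\Big)\ge2\gamma_1t
\]
for a constant $\gamma_1>0$. The sum $S$ is a difference of two hypergeometric variables, each with at most $t$ draws. So $S\ge\gamma_1t$ except with probability $2e^{-\gamma_1^2t/2}$. Always $|b_d|\le t^d$. For $d\le\gamma_1^2t/4$ we obtain
\[
\E b_d\ge t^d\big(\tfrac12(\gamma_1/2)^d-2e^{-\gamma_1^2t/2}\big).
\]
This is positive for $d\le\gamma t$, with $\gamma$ small and $t$ large. Combining this with (\ref{eq:formula})--(\ref{eq:R}) proves (\ref{eq:abs}) and (\ref{eq:sign}).

\end{document}
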